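# The Exact Order of Kantorovich Quantization for Second Order Dominance Constraints under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic program with second order dominance constraints can be discretized by using the $N$-point measure closest to the true distribution in the Kantorovich metric. The available error bound in dimension $m$ is $O(N^{-1/m})$. We show that, for every log-concave density on $\mathbb R^m$ with $m\ge2$, the largest error in the expected shortfalls of normalized linear outcomes has exact order $N^{-2/m}$. By this criterion the scheme beats Monte Carlo sampling for $m=2,3$ and loses to it for $m\ge5$. The upper bound extends to convex Lipschitz integrands and comes from a cancellation that Voronoi weights enjoy for arbitrary nodes. The lower bound comes from a systematic loss of second moment. If the log-density is also $C^4$ with polynomially growing derivatives, we keep the Voronoi weights and sample the nodes from the square root of the optimal node density. The expected error is then at most of order $N^{-\min\{(m+3)/(2m),\,4/m\}}$ up to logarithms. For $2\le m\le5$, no $N$-point measure has a better exponent.

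**Key words.** Second order dominance, optimal quantization, Kantorovich metric, Voronoi weights, stability analysis

## 1 Introduction

This paper concerns scenario generation for the program

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad \mathbb E_P[H(x,t,\xi)]\le0,\ \ \forall t\in T,\tag{1.1}$$

where $H(x,t,\xi):=(t-G(x,\xi))_+-(t-Y(\xi))_+$. Here $X\subset\mathbb R^n$ is convex and compact, $T$ is a closed interval, and $\xi\in\mathbb R^m$ has distribution $P$. The model is due to Dentcheva and Ruszczyński [4]. For $T=\mathbb R$, its constraints say that $G(x,\xi)$ dominates $Y(\xi)$ in second order.

Guo, Xu and Zhang [8] discretize (1.1) by the scheme of Pflug and Pichler [15]. Each of $N$ nodes receives the probability of its Voronoi cell, and the nodes minimize the Kantorovich distance $d_K$ between $P$ and the resulting measure $P_N$. The effect on the program is controlled by the pseudo-metric

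$$\mathscr D(P,Q):=\sup_{x\in X,\,t\in T}\big|\mathbb E_P[H(x,t,\xi)]-\mathbb E_Q[H(x,t,\xi)]\big|.$$

They bound $\mathscr D(P,P_N)$ by a multiple of $d_K(P,P_N)=O(N^{-1/m})$, which leads to about $\epsilon^{-m}$ scenarios for accuracy $\epsilon$. The nodes are thus optimized for one distance and judged by another. We ask how accurate they really are for dominance constraints, and whether other nodes would suit the same weights better.

Second order accuracy is known for quantizers that are optimal for the *quadratic* cost. Pagès [13] proves it for smooth integrands, and Lemaire, Montes and Pagès [10] for convex integrands of one variable. These proofs use the fact that each node is the mean of its cell. Pagès and Wilbertz [14] obtain second order accuracy for other nodes by abandoning Voronoi weights. Kantorovich-optimal nodes are geometric *medians* of their cells, so neither the cancellation within cells nor Jensen's inequality is available. For randomly sampled nodes, Abadie and Imbens [1] and Viel, Truquet and Yamane [18] obtain a bias term of order $N^{-2/m}$.

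With unrestricted weights, the linear case is a form of zonoid approximation. There the exponent $(m+3)/(2m)$ is known to be optimal by work of Bourgain, Lindenstrauss and Milman [3], Matoušek [12] and Siegel [16]. Those constructions do not use Voronoi weights.

Our contributions are the following.

- For a compactly supported density of bounded variation, Voronoi weights integrate convex Lipschitz functions with an error quadratic in the covering radius, whatever the nodes (Theorem 2.1).
- For log-concave densities and $m\ge2$, Kantorovich-optimal quantization has exact order $N^{-2/m}$, both for convex Lipschitz functions and for shortfalls of linear outcomes (Theorem 3.1). Under convexity and Slater assumptions, the upper bound passes to program (1.1) and is attained on an instance (Theorem 5.1).
- Under an additional smoothness assumption, exactly one bounded positive $C^4$ sampling density for the nodes improves on $N^{-2/m}$. For linear outcomes and $2\le m\le5$, it is optimal up to logarithms (Theorem 4.1).

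Throughout, $m\ge2$ and $h:=N^{-1/m}$. We write $\|\cdot\|$ for the Euclidean norm, $B(z,r)$ for a closed ball, and $\kappa$ for the volume of the unit ball. Integrals with no indicated measure are Lebesgue integrals. The positive constants $c,C$ do not depend on $N$ and may change between occurrences. The symbol $\tilde O$ hides a fixed power of $\log N$.

## 2 Discrete approximation with Voronoi weights

For a finite nonempty set $Z\subset\mathbb R^m$, let $\pi(\xi)$ be a point of $Z$ nearest to $\xi$. Put

$$e(\xi):=\xi-\pi(\xi),\qquad d(\xi):=\|e(\xi)\|,\qquad P_Z:=P\circ\pi^{-1}.$$

We use two distances that do not depend on the data of (1.1):

$$\mathscr R(P,Q):=\sup_{\|x\|=1,\ t\in\mathbb R}\big|\mathbb E_P[(t-x^T\xi)_+]-\mathbb E_Q[(t-x^T\xi)_+]\big|,$$

$$\mathscr C(P,Q):=\sup\big\{|\mathbb E_P[g]-\mathbb E_Q[g]|:\ g\text{ convex and 1-Lipschitz on }\mathbb R^m\big\}.$$

Clearly $\mathscr R\le\mathscr C\le d_K$. Suppose that $X$ is the unit ball, $T=\mathbb R$, $G=x^T\xi$, and $Y=y^T\xi$ with $\|y\|\le1$. Then $\mathscr R/2\le\mathscr D\le2\mathscr R$, because $H(x,t,\xi)-H(0,t,\xi)=(t-x^T\xi)_+-t_+$.

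**Theorem 2.1** *Let $w\ge0$ have compact support and finite total variation $\mathrm{TV}(w)$. Let $Z$ be any finite set with $d\le\delta$ on the support of $w$. Then every convex 1-Lipschitz $g$ satisfies*

$$\Big|\int(g\circ\pi-g)\,w\Big|\le(m+3)\,\mathrm{TV}(w)\,\delta^2.$$

The reason is that $e=\nabla(d^2/2)$ almost everywhere, and $d^2$ is continuous across cell boundaries. The first order errors therefore cancel between cells.

**Proof of Theorem 2.1.** By mollification we may assume that $g$ is smooth. Every locally Lipschitz vector field $F$ satisfies $|\int w\operatorname{div}F|\le\mathrm{TV}(w)\max_{\operatorname{supp}w}\|F\|$. In particular,

$$0\le\int w\,\Delta g(\cdot+y)\le\mathrm{TV}(w),\qquad\forall y\in\mathbb R^m.\tag{2.2}$$

Let $\beta_\xi(z):=g(z)-g(\xi)-\nabla g(\xi)^T(z-\xi)$ and $u:=d^2/2-\delta^2/4$. Then

$$g(\pi(\xi))-g(\xi)=-\nabla g(\xi)^T\nabla u(\xi)+\beta_\xi(\pi(\xi)).$$

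We have $|u|\le\delta^2/4$ on the support of $w$, and $\Delta g\ge0$. Hence

$$\Big|\int w\,\nabla g^T\nabla u\Big|=\Big|\int w\operatorname{div}(u\nabla g)-\int wu\,\Delta g\Big|\le\tfrac12\mathrm{TV}(w)\delta^2.$$

Put $r:=(m+2)\delta/2$. For $\xi\in\operatorname{supp}w$, the ball $B(\pi(\xi),m\delta/2)$ lies in $B(\xi,r)$, and their volume ratio is $(1+2/m)^m<8$. Since $\beta_\xi$ is convex and nonnegative,

$$0\le\beta_\xi(\pi(\xi))\le8\operatorname*{avg}_{\|y\|\le r}\,[g(\xi+y)-g(\xi)].$$

By (2.2), the function $y\mapsto\int w\,g(\cdot+y)-\mathrm{TV}(w)\|y\|^2/(2m)$ is superharmonic. The integral of the last bound against $w$ is therefore at most $8\,\mathrm{TV}(w)r^2/(2m+4)=(m+2)\mathrm{TV}(w)\delta^2$. ■

## 3 The optimal quantization scheme

Let $P$ have a log-concave density $\rho$. We take $\rho$ upper semicontinuous and translate it so that its maximum is at $0$. It is positive and locally Lipschitz on the interior $\Omega$ of its support, and $\rho\le C\exp(-c\|\xi\|)$. Thus, for $0<s\le\rho(0)$, the set $K_s:=\{\rho\ge s\}$ is compact and convex and lies in $B(0,L_s)$, where $L_s:=C\log(2+1/s)$.

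For an integrable $w\ge0$, let $q_N(w):=\min_{\#Z\le N}\int d\,w$. Fix minimizers $Z_N$ for $q_N(\rho)$. Then $P_N:=P_{Z_N}$ is a Kantorovich-optimal $N$-point measure. In this section $\pi,e,d$ refer to $Z_N$.

Put $p:=m/(m+1)$. We use two classical facts [6, Theorems 6.2 and 7.5, and Section 9]. First, if $w$ has a finite second moment, Zador's theorem gives

$$\lim_{N\to\infty} N^{1/m}q_N(w)=b\,\kappa^{-1/m}\Big(\int w^p\Big)^{1/p},\qquad0<b\le\Gamma(1+1/m),\tag{3.3}$$

where $b$ depends only on $m$. Second, the uniform measures on $Z_N$ converge weakly to the measure with density $\nu:=\rho^p/\int\rho^p$.

On $\Omega$, define the local length scale $\ell:=(\kappa\nu)^{-1/m}$. With $J:=\kappa^{-1/m}(\int\rho^p)^{1/p}$, we have $\ell\rho=J\nu$ and $q_N(\rho)/h\to bJ$.

**Theorem 3.1** *Let $P$ have a log-concave density on $\mathbb R^m$, $m\ge2$, with a mode at $0$. Then the following hold.*

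*(i) $\mathscr C(P,P_N)=O(N^{-2/m})$.*

*(ii) The second moment is underestimated:*

$$\liminf_{N\to\infty}N^{2/m}\big(\mathbb E_P\|\xi\|^2-\mathbb E_{P_N}\|\xi\|^2\big)\ge\frac{m+1}{25m^2}\int\ell^2\rho>0.$$

*(iii) $\mathscr R(P,P_N)\ge cN^{-2/m}$ for all large $N$.*

**Remark 3.1** The empirical measure of $N$ independent samples has expected $\mathscr R$-error of order $N^{-1/2}$. Indeed, the functions $(t-x^T\xi)_+-t_+$ are maxima of two affine functions, so they form a VC class with envelope $\|\xi\|$. The upper bound follows from [17, Theorem 2.14.1] and the lower bound from the central limit theorem. The two schemes therefore cross at $m=4$.

### 3.1 The upper bound

The first lemma uses a familiar deletion and insertion argument; compare [7].

**Lemma 3.1** *For large $N$ and all $0<s\le\rho(0)$, we have $\max_{K_s}d\le CL_s\,s^{-1/(m+1)}h$.*

**Proof.** Fix a ball $B_0\subset\Omega$. It contains at least $cN$ nodes. At least half of them have weight at most $C/N$, and two of the latter are within distance $Ch$. Deleting one of these two raises $\int d\rho$ by at most $Ch/N$, even after a new node has been inserted. By optimality, inserting a node cannot lower $\int d\rho$ by more than $Ch^{m+1}$.

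Let $z\in K_s$ and $a:=d(z)$. All points of $B_0$ are within $C_1L_s$ of $z$, so $\theta:=a/(4C_1L_s)\le1/4$. The ball $(1-\theta)z+\theta B_0$ lies in $B(z,a/4)$, and log-concavity gives $\rho\ge cs$ on it. Inserting $z$ lowers $d$ there by at least $a/2$. Hence $cs(a/L_s)^ma\le Ch^{m+1}$. ■

**Proof of Theorem 3.1 (i).** Write $\rho=\int_0^{\rho(0)}\mathbf 1_{K_s}\,\mathrm ds$. The total variation of $\mathbf 1_{K_s}$ is at most the surface area of $B(0,L_s)$. Theorem 2.1 and Lemma 3.1 give

$$\Big|\int_{K_s}(g\circ\pi-g)\Big|\le Ch^2L_s^{m+1}s^{-2/(m+1)}\tag{3.4}$$

for convex 1-Lipschitz $g$. The right side is integrable in $s$ because $m\ge2$. ■

### 3.2 Local statistics of the quantization error

The shape of optimal cells is unknown in general, and (3.3) determines only the first moment of $d$. The next lemma bounds the second moment sharply enough to fix the sign of the bias. Quotients with denominator $\|e\|$ are taken to be zero where $e=0$.

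**Lemma 3.2** *For every bounded continuous matrix field $A$,*

$$\lim_{N\to\infty}\frac1h\int\frac{e^TAe}{\|e\|}\,\rho=\frac bm\int(\operatorname{tr}A)\,\ell\rho.\tag{3.5}$$

*Moreover,*

$$\limsup_{N\to\infty}\frac1{h^2}\int d^2\rho\le\Big[\Big(1+\frac1m\Big)b^2-\frac1{25m^2}\Big]\int\ell^2\rho.\tag{3.6}$$

**Proof.** Lemma 3.1 gives $d/h\le C\rho^{-1/(m+1)}\log(2+1/\rho)$. This majorant is locally bounded on $\Omega$ and belongs to $L^2(P)$.

Put $v_N:=e/(h\ell)$. By the fundamental theorem on Young measures [2], every subsequence has a further subsequence and associated random vectors $W_\xi$ such that

$$\int_\Omega\Phi(\xi,v_N(\xi))\to\int_\Omega\mathbb E\,\Phi(\xi,W_\xi).$$

This holds for every Carathéodory function $\Phi$ for which the integrands have an integrable majorant. For a closed cube $D\subset\Omega$ and an open set $O$, approximation from below gives

$$\int_D\mathbb P(W_\xi\in O)\le\liminf\operatorname{vol}\{\xi\in D:v_N(\xi)\in O\}.\tag{3.7}$$

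It suffices to work along such a subsequence. We establish four properties of $W=W_\xi$, valid for almost every $\xi$.

*Step 1: isotropy.* The idea of varying the norm comes from the work of Zamir and Feder [19] on lattices. The nodes in $\pi(D)$ lie within $O(h)$ of $D$, so there are at most $(\int_D\nu+o(1))N$ of them. For an invertible matrix $M$, apply (3.3) to the image of the measure $\rho\mathbf 1_D$ under $M$. This gives

$$\liminf\frac1h\int_D\|Me\|\rho\ge bJ|\det M|^{1/m}\int_D\nu=b|\det M|^{1/m}\int_D\ell\rho.$$

Shrink $D$ and use a countable dense set of matrices. We obtain $\mathbb E\|MW\|\ge b|\det M|^{1/m}$ for all $M$. Equality holds at the identity, since $\int\mathbb E\|W_\xi\|\,\ell\rho=\lim q_N(\rho)/h=b\int\ell\rho$. Differentiating there yields

$$\mathbb E\|W\|=b,\qquad\mathbb E\big[W^TAW/\|W\|\big]=\frac bm\operatorname{tr}A.$$

This proves (3.5).

*Step 2: $\mathbb P(\|W\|<s)\le s^m$ for all $s>0$.* The set $\{\xi\in D:d<sh\ell\}$ is covered by balls of radius $sh\max_D\ell$ centred at the points of $\pi(D)$. Its volume is at most $(\int_D\nu+o(1))\kappa s^m\max_D\ell^m$. Apply (3.7), shrink $D$, and use $\kappa\nu\ell^m=1$.

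*Step 3: $\|W\|\le2$ almost surely.* Otherwise, by (3.7), there is a cube $D$ in which $\{d>2h\ell\}$ has volume at least $c$ for large $N$. For some fixed $\epsilon>0$, this set then contains $k=\lfloor\epsilon N\rfloor$ points $z$ whose balls $B(z,h\ell(z))$ are disjoint. On each ball,

$$d(\xi)-\|\xi-z\|\ge2\big(h\ell(z)-\|\xi-z\|\big).$$

Insert all these points. Each ball contributes a decrease in $\int d\rho$ of at least

$$(1-o(1))\,\rho(z)\frac{2\kappa(h\ell(z))^{m+1}}{m+1}=(1-o(1))\frac{2hJ}{(m+1)N}.$$

On the other hand, (3.3) and $b\le1$ give

$$q_N(\rho)-q_{N+k}(\rho)=hbJ\big(1-(1+\epsilon)^{-1/m}+o(1)\big)\le hJ\big(\epsilon/m+o(1)\big).$$

This is a contradiction, because $2/(m+1)>1/m$.

*Step 4: the second moment.* By Step 2, we can couple $W$ with a uniform variable $U$ on $[0,1]$ so that $\|W\|\ge U^{1/m}$. By Step 3, $\|W\|^2-U^{2/m}\le3(\|W\|-U^{1/m})$. Taking expectations, with $y:=1/m\le1/2$, gives

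$$(1+y)b^2-\mathbb E\|W\|^2\ge\varphi(b):=(1+y)b^2-3b+\frac3{1+y}-\frac1{1+2y}.$$

The function $\varphi$ decreases on $[0,1]$. Convexity of $\Gamma$ and $\Gamma(3/2)<9/10$ give $b\le\Gamma(1+y)\le1-y/5$. Since $y/((1+y)(1+2y))\le1/5$,

$$\varphi(b)\ge\varphi\Big(1-\frac y5\Big)=y\Big[\frac15-\frac{9y}{25}+\frac{y^2}{25}-\frac{y(1-2y)}{(1+y)(1+2y)}\Big]\ge\frac{y^2}{25}.$$

This proves (3.6). ■

### 3.3 The lower bound

**Proof of Theorem 3.1 (ii).** The density is nonincreasing along rays from $0$. For $a>0$, define a finite nonnegative measure $\sigma_a$ by the Stieltjes integrals

$$\sigma_a(\phi):=\int_{\|\theta\|=1}\int_{(0,\infty)}\phi(r\theta)\,r^m\,\big(-\mathrm d_r\rho^a(r\theta)\big)\,\mathrm d\theta.$$

Let $\phi$ be locally Lipschitz, with $\phi$ and $\nabla\phi$ of polynomial growth. Integration by parts along rays gives

$$\sigma_a(\phi)=\int\rho^a\,(m\phi+\xi^T\nabla\phi).\tag{3.8}$$

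Write $\sigma:=\sigma_1$. Along almost every ray, $\rho$ is locally Lipschitz inside $\Omega$ and may jump to zero at $\partial\Omega$. Hence

$$\sigma_a=a\rho^{a-1}\sigma\ \text{ on }\Omega,\qquad\sigma_a=\rho^{a-1}\sigma\ \text{ on }\partial\Omega,\tag{3.9}$$

and none of these measures charges $\{\rho=0\}$.

Since $\|\xi\|^2-\|\pi(\xi)\|^2=\xi^T\nabla(d^2)-d^2$, formula (3.8) yields

$$\mathbb E_P\|\xi\|^2-\mathbb E_{P_N}\|\xi\|^2=\sigma(d^2)-(m+1)\int d^2\rho.\tag{3.10}$$

To bound $\sigma(d^2)$ from below, we identify the limit of the measures $(d/h)\sigma$. Let $\phi\in C_c^\infty(\mathbb R^m)$ and $F(\xi):=\phi(\xi)\xi$. Each optimal node minimizes the mean distance to the points of its cell. Thus $\rho\,e/\|e\|$ has integral zero over each cell, and $\int\rho\,(F\circ\pi)^Te/\|e\|=0$. Using (3.8), $\nabla d=e/\|e\|$ and Taylor's formula, we get

$$\sigma(\phi d)=\int\rho\,d\operatorname{div}F+\int\rho\,\frac{e^T(\nabla F)e}{\|e\|}+O(h^2).$$

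Write $\ell=k_0\rho^{p-1}$, where $k_0$ is constant. Applying (3.5) to both integrals gives

$$\frac{\sigma(\phi d)}h\to\frac bp\int\ell\rho\operatorname{div}F=\frac{bk_0}p\,\sigma_p(\phi).$$

Let $\psi$ be the density of $\sigma_p$ with respect to $\sigma$. Since $p^2\ge2p-1>0$, (3.9) shows that $\sigma_{2p-1}\le\psi^2\sigma\le C\sigma_{2p-1}$. In particular, $\psi\in L^2(\sigma)$.

Integrate the inequality $(d/h)^2\ge2\phi d/h-\phi^2$ against $\sigma$. Let $N\to\infty$, and then let $\phi\to(bk_0/p)\psi$ in $L^2(\sigma)$. We obtain

$$\liminf\frac{\sigma(d^2)}{h^2}\ge\Big(\frac{bk_0}p\Big)^2\sigma_{2p-1}(1)=(m+1)\Big(1+\frac1m\Big)b^2\int\ell^2\rho.$$

Together with (3.6) and (3.10), this proves (ii). ■

**Proof of Theorem 3.1 (iii).** Let $S$ consist of the $2m$ signed coordinate vectors. For $0<r\le\infty$, put

$$g_r(\xi):=2\sum_{x\in S}\int_{-r}^0(t-x^T\xi)_+\,\mathrm dt.$$

Then $g_\infty=\|\xi\|^2$. For $t\le0$, the function $(t-x^T\xi)_+$ is nonnegative and vanishes on $K_s$ whenever $L_s\le|t|$. Such layers contribute a nonpositive amount to its $P$-expectation minus its $P_N$-expectation. Apply (3.4) to the other layers and integrate over $t<-r$:

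$$\mathbb E_P[g_\infty-g_r]-\mathbb E_{P_N}[g_\infty-g_r]\le Ch^2\int_{\{s\le\rho(0):\,L_s>r\}}L_s^{m+2}s^{-2/(m+1)}\,\mathrm ds.$$

The last integral tends to zero as $r\to\infty$. By (ii), some finite $r$ therefore satisfies

$$\mathbb E_P[g_r]-\mathbb E_{P_N}[g_r]\ge ch^2\tag{3.11}$$

for all large $N$. The left side is at most $4mr\,\mathscr R(P,P_N)$. ■

## 4 Sampled nodes

We now keep the Voronoi weights and change the nodes. The following assumption covers all nondegenerate normal distributions.

**Assumption 4.1** *The density is $\rho=\exp(-V)$, where $V\in C^4(\mathbb R^m)$ is convex and its derivatives up to order four grow at most polynomially.*

Let $\lambda_*$ be the probability density proportional to $\sqrt\nu$, that is, to $\rho^{m/(2m+2)}$.

**Theorem 4.1** *Let Assumption 4.1 hold and $m\ge2$. Let $Z$ consist of $N$ independent points with density $\lambda$.*

*(i) If $\lambda=\lambda_*$, then $\mathbb E\,\mathscr R(P,P_Z)=\tilde O\big(N^{-(m+3)/(2m)}+N^{-4/m}\big)$.*

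*(ii) If $\lambda$ is any other fixed bounded positive $C^4$ density, then $\mathbb E\,\mathscr R(P,P_Z)\ge cN^{-2/m}$ for large $N$.*

*(iii) Every probability measure $Q$ supported on at most $N$ points satisfies $\mathscr R(P,Q)\ge cN^{-(m+3)/(2m)}$.*

Parts (i) and (iii) match up to logarithms for $m\le5$. We do not claim optimality for $m\ge6$, and for $m\ge8$ the bound in (i) is no better than the Monte Carlo rate. Part (iii) adapts the classical lower bound for zonoids [3].

### 4.1 Two auxiliary results

The leading term in the next lemma is a divergence form of the bias in [1] and [18, Theorem 2]. The exponent $2+2/m$ also occurs in stationary laws of nearest neighbour random walks [9]. What we need in addition is a fourth order remainder that is valid far into the tails.

Put $\varepsilon(z):=(N\lambda(z))^{-1/m}$ and $R(z):=\varepsilon(z)\log N$. For $\lambda=\lambda_*$, let $\Omega_N:=\{\lambda\ge N^{-3/4}\}$. For any other positive $C^4$ density, let $\Omega_N$ be a fixed compact set.

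In both cases, $\|z\|=O(\log N)$ and $R(z)=\tilde O(N^{-1/(4m)})$ on $\Omega_N$. Consequently, uniformly for $z\in\Omega_N$:

**(L)** On $B(z,10R(z))$, the derivatives of $\log\rho$ and $\log\lambda$ of orders one to four are $\tilde O(1)$, and $\rho,\lambda,R$ vary by factors $1+o(1)$.

**Lemma 4.1** *Let $q:=\rho\lambda^{-2-2/m}$, and let $\bar\rho$ be the density of the mean measure $\mathbb EP_Z$. There are numbers $a_N\to a>0$ such that, uniformly on $\Omega_N$,*

$$\bar\rho=\rho+\frac{a_Nh^2}{2m}\operatorname{div}(\lambda^2\nabla q)+\tilde O(\rho\,\varepsilon^4).$$

**Proof.** A node at $z$ receives the point $\xi$ when no other node is closer. Hence

$$\bar\rho(z)=N\lambda(z)\int\rho(\xi)\Big(1-\int_{B(\xi,\|\xi-z\|)}\lambda\Big)^{N-1}\mathrm d\xi.$$

For real $r$ and unit $\theta$, set

$$\psi(r,\theta):=\operatorname*{avg}_{\|y\|\le1}\frac{\lambda(z+r(\theta+y))}{\lambda(z)},\qquad w(s):=(1-\kappa s/N)_+^{N-1},$$

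$$\Phi(r,v):=\operatorname*{avg}_{\|\theta\|=1}\rho(z+r\theta)\,w\big(v^m\psi(r,\theta)\big).$$

The substitution $\xi=z+\varepsilon v\theta$ gives $\bar\rho(z)=\int_0^\infty m\kappa v^{m-1}\Phi(\varepsilon v,v)\,\mathrm dv$.

The balls $B(z+\varepsilon v\theta,\varepsilon v)$ increase with $v$, and at $v=\log N$ their $\lambda$-mass is at least $c(\log N)^2/N$. So the range $v>\log N$ contributes less than any power of $1/N$. Such errors are absorbed in the remainder.

For $v\le\log N$, the function $\Phi$ is even in $r$, because $\psi(-r,-\theta)=\psi(r,\theta)$. For large $N$ and $j\le4$ we have $|w^{(j)}(s)|\le C\exp(-cs)$. By (L), $\partial_r^4\Phi=\tilde O(\rho(z))$ for $|r|\le R(z)$.

Expand in $r$, and restore the range $v>\log N$ in the two leading terms at negligible cost. The constant term integrates to $\rho(z)$, and the remainder is $\tilde O(\rho\varepsilon^4)$. For the quadratic term, scaling gives

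$$\int_0^\infty m\kappa v^{m+1}w(v^m\psi)\,\mathrm dv=a_N\psi^{-1-2/m},\qquad a_N\to\kappa^{-2/m}\Gamma(1+2/m).$$

That term is therefore $a_N\varepsilon^2$ times the coefficient of $r^2$ in $\operatorname{avg}_\theta\rho(z+r\theta)\psi(r,\theta)^{-1-2/m}$. Since

$$\lambda(z)\psi(r,\theta)=\lambda(z+r\theta)+\frac{r^2\Delta\lambda(z)}{2(m+2)}+O(|r|^3),$$

it equals $\frac{a_Nh^2}{2m}[\lambda\Delta(q\lambda)-q\lambda\Delta\lambda]=\frac{a_Nh^2}{2m}\operatorname{div}(\lambda^2\nabla q)$. ■

The second lemma is a version of the standard Radon transform representation of smooth functions by ridge functions.

**Lemma 4.2** *If $g\in C_c^\infty(B(0,r))$ and the probability measure $Q$ has a finite mean, then*

$$|\mathbb E_P[g]-\mathbb E_Q[g]|\le C_r\|g\|_{H^{(m+3)/2}}\,\mathscr R(P,Q),$$

*where $\|\cdot\|_{H^s}$ is the Sobolev norm.*

**Proof.** Fourier inversion in polar coordinates gives $g(\xi)=\int_{\|x\|=1}g_x(x^T\xi)\,\mathrm dx$, where $g_x$ has Fourier transform $c|s|^{m-1}\hat g(sx)$. Both $g_x$ and $g_x'$ vanish at infinity. The transform of $g_x''$ has three integrable derivatives, so $g_x''(t)=O(|t|^{-3})$. Thus $g_x(y)=\int(t-y)_+g_x''(t)\,\mathrm dt$, and the error is at most $\mathscr R(P,Q)\int\|g_x''\|_{L^1}\,\mathrm dx$.

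Apply the Cauchy–Schwarz inequality with weight $1+t^2$, followed by Plancherel's identity:

$$\Big(\int\|g_x''\|_{L^1}\,\mathrm dx\Big)^2\le C\int(1+\|\omega\|)^{m+3}\big(|\hat g|^2+\|\nabla\hat g\|^2\big)\,\mathrm d\omega.$$

Finally, $\nabla\hat g$ is the transform of $-i\xi g$, whose Sobolev norm is at most $C_r$ times that of $g$. ■

### 4.2 Proof of Theorem 4.1

**Part (i).** We treat the bias and the fluctuation separately.

*Step 1: bias.* Here $\rho=c\lambda^{2+2/m}$, so $q$ is constant. Lemma 4.1 and $\int\lambda^{2-2/m}<\infty$ give $\int_{\Omega_N}|\bar\rho-\rho|=\tilde O(h^4)$. Write $\Omega_N=\{\rho\ge s_N\}$, so that

$$\min\{\rho,s_N\}\le CN^{-3/2}\lambda^{2/m}.\tag{4.12}$$

Both $\rho$ and $\bar\rho$ have mass one, and hence $\int|\bar\rho-\rho|=\tilde O(h^4+N^{-3/2})$. The same bound holds with the weight $\|\xi\|$, because $\bar\rho\le N\lambda$ and $\lambda,\rho$ decay exponentially. Therefore

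$$\mathscr R(P,\mathbb EP_Z)=\tilde O(h^4+N^{-3/2}).$$

*Step 2: localization.* Let $\rho_1:=(\rho-s_N)_+$. For $g=(t-x^T\xi)_+$ with $\|x\|=1$, put

$$\Psi_g(Z):=\int(g\circ\pi-g)\,\mathbf 1_{\{d<R\}}\,\rho_1.$$

For every such $g$, this differs from $\mathbb E_{P_Z}[g]-\mathbb E_P[g]$ by at most

$$\int d\,\big(\min\{\rho,s_N\}+\mathbf 1_{\{d\ge R\}}\rho_1\big).$$

This bound has expectation $O(N^{-3/2})$. To see this, use (4.12), the inequality $d(\xi)\le\|\xi\|+\|\xi^1\|$ for the first node $\xi^1$, and the Cauchy–Schwarz inequality with $\mathbb P(d\ge R)\le\exp(-c\log^2N)$ on $\Omega_N$.

*Step 3: the effect of one node.* Insert a point $z$ into an arbitrary nonempty node set. The integrand of $\Psi_g$ changes only at points $\xi\in\Omega_N$ with $\|\xi-z\|<R(\xi)$. Suppose there are such points. By (L), they lie in $B:=B(z,2R(z))$, and $\Psi_g$ changes by $O(\rho(z)R(z)^{m+1})$.

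There is a better bound if $|t-x^Tz|>4R(z)$. Then $g$ is affine on $B(z,4R(z))$. On $B$, both before and after the insertion, the integrand equals

$$-\nabla g(z)^T\big(\nabla u-\mathbf 1_{\{d\ge R\}}R\nabla R\big)\rho_1,\qquad u:=\tfrac12\min\{d,R\}^2.$$

The change in $u$ is $O(R^2)$ and vanishes near $\partial B$. Integrate by parts, using $\|\nabla\rho_1\|=\tilde O(\rho)$ and $\|\nabla R\|=\tilde O(R)$. The change in $\Psi_g$ is then $\tilde O(\rho(z)R(z)^{m+2})$.

Now $\rho R^{m+2}=\tilde O(h^{m+2})$ and $R\ge ch$. In all cases, the change is thus at most

$$\beta(z):=(\log N)^{C}h^{m+2}\Big(1+\frac1{h+|t-x^Tz|}\Big).$$

*Step 4: concentration.* The one-dimensional marginals of $\lambda$ have uniformly bounded densities. Hence

$$\sup\beta=\tilde O(h^{m+1}),\qquad N\int\beta^2\lambda=\tilde O(h^{m+3}).$$

Reveal the nodes $\xi^1,\dots,\xi^N$ in turn. By Step 3, the $i$th increment of the Doob martingale of $\Psi_g$ is at most $\beta(\xi^i)+\int\beta\lambda$ in absolute value.

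For increments bounded by $K$ and total conditional variance at most $v$, Freedman's inequality [5] bounds the probability of a deviation exceeding $y$ by $2\exp(-y^2/(2v+2Ky))$. So, for a suitable $C$,

$$\mathbb P\big(|\Psi_g-\mathbb E\Psi_g|>(\log N)^Ch^{(m+3)/2}\big)\le2\exp(-\log^2N).$$

The functional $\Psi_g$ is bounded by one for large $N$ and involves $g$ only on $B(0,C\log N)$. It is therefore $\tilde O(1)$-Lipschitz in $(x,t)$, and constant in $t$ on each half-line $\pm t\ge C\log N$. A union bound over an $N^{-2}$-net of parameters gives

$$\mathbb E\sup_g|\Psi_g-\mathbb E\Psi_g|=\tilde O(h^{(m+3)/2}).$$

Since $N^{-3/2}\le h^{(m+3)/2}$, Steps 1 and 2 complete the proof of (i).

**Part (ii).** Suppose that $\operatorname{div}(\lambda^2\nabla q)$ vanishes identically. Testing against $\chi^2/q$, with $\chi\in C_c^\infty$, gives

$$\int\lambda^2\chi^2\|\nabla\log q\|^2\le4\int\lambda^2\|\nabla\chi\|^2.$$

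Let $\chi\to1$ with $\sup\|\nabla\chi\|\to0$. Since $\lambda^2$ is integrable, $q$ is constant and $\lambda=\lambda_*$. For any other $\lambda$, some $g\in C_c^\infty$ thus has $\int g\operatorname{div}(\lambda^2\nabla q)\ne0$. Lemma 4.1 gives $|\int g(\bar\rho-\rho)|\ge ch^2$. Apply Lemma 4.2 to $Q=P_Z$ and take expectations.

**Part (iii).** Divide $[0,1]^m$ into $k^m$ equal cubes, with $k:=\lceil(2N)^{1/m}\rceil$. At least half have no atom of $Q$ in their interior. Place a rescaled copy of a fixed nonnegative smooth bump inside each of these, and let $g$ be the sum. Then $\mathbb E_Q[g]=0$ and $\mathbb E_P[g]\ge c$. Moreover, $\|g\|_{H^s}\le Ck^s$ for integer $s$, and hence for $s=(m+3)/2$ by interpolation. Lemma 4.2 gives the result. ■

## 5 Stability analysis

We return to program (1.1). Let $\mathcal F(Q)$ and $\vartheta(Q)$ be its feasible set and optimal value when $P$ is replaced by $Q$ and $T$ is kept fixed. With $\mathbb H$ denoting the Hausdorff distance, put

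$$\mathcal E(Q):=\mathbb H(\mathcal F(P),\mathcal F(Q))+|\vartheta(P)-\vartheta(Q)|,$$

and set $\mathcal E(Q):=\infty$ if $\mathcal F(Q)$ is empty.

**Assumption 5.1** *(a) The function $f$ is Lipschitz, and $G(\cdot,\xi)$ is continuous and concave. (b) For some $L$, each $G(x,\cdot)$ and $Y$ is a difference of two convex $L$-Lipschitz functions on $\mathbb R^m$. (c) There are $\hat x\in X$ and $\gamma>0$ with $\sup_{t\in T}\mathbb E_P[H(\hat x,t,\xi)]\le-\gamma$.*

**Theorem 5.1** *Let $P$ have a log-concave density on $\mathbb R^m$, $m\ge2$.*

*(i) Under Assumption 5.1, $\mathcal E(P_N)=O(N^{-2/m})$.*

*(ii) Some program satisfying Assumption 5.1 has $\vartheta(P)-\vartheta(P_N)\ge cN^{-2/m}$ for all large $N$.*

*(iii) Let Assumptions 4.1 and 5.1 hold, let $G$ and $Y$ be affine in $\xi$, and sample $Z$ from $\lambda_*$. Then $\mathbb E\min\{1,\mathcal E(P_Z)\}=\tilde O(N^{-(m+3)/(2m)}+N^{-4/m})$.*

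**Proof.** We use the usual Slater argument; compare [11] and [8, Theorem 3.1]. Suppose that $\mathscr D:=\mathscr D(P,Q)\le\gamma/2$, and put $\theta:=2\mathscr D/\gamma$. Let $x$ be feasible under one of the two measures. Under the other, convexity bounds the constraint values at $(1-\theta)x+\theta\hat x$ by $(1-\theta)\mathscr D-\theta\gamma/2\le0$. Hence $\mathcal E(Q)\le C\mathscr D$.

Parts (i) and (iii). If $G(x,\cdot)=g_1-g_2$, then $(t-G)_+=\max\{t+g_2,g_1\}-g_1$. The same applies to $Y$, so $\mathscr D\le4L\mathscr C$. In the affine case, $\mathscr D\le C\mathscr R$. Apply Theorems 3.1 (i) and 4.1 (i).

Part (ii). Take the nonnegative convex Lipschitz function $g_r$ from (3.11), and put $a:=\mathbb E_P[g_r]+1$. Let

$$X=[0,a],\quad T=[a,a+1],\quad f(x)=x,\quad G(x,\xi)=x-g_r(\xi),\quad Y=0.$$

Then $H(x,t,\xi)=g_r(\xi)-x$, and Assumption 5.1 holds with $\hat x=a$. For large $N$, the two optimal values are $\mathbb E_P[g_r]$ and $\mathbb E_{P_N}[g_r]$. The claim is now (3.11). ■

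Under the assumptions of part (i), the optimal quantization scheme therefore reaches accuracy $\epsilon$ with $O(\epsilon^{-m/2})$ scenarios. By part (ii), this exponent cannot be improved for that scheme.
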